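\documentclass[lettersize,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\begin{document}

\title{Birth Pruning in PiVoT: A Short Proof by Direct Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variational tracker can search for new objects by starting many candidate births and discarding those that attract few measurements. For the PiVoT tracker, Gan et al.\ justified this step with an explicit threshold, below which coordinate ascent drives a birth's association mass monotonically to zero. Their proof combines six auxiliary results with a limit argument. We give a shorter, self-contained proof under the same assumptions, with the same threshold and ratio bound. The threshold is used only to bound the function $ue^{-u}$. One chain of inequalities then shows that every iteration contracts the mass by a fixed factor below one. This yields all conclusions of the theorem at once, together with an explicit geometric rate.
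\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{inding} new objects in heavily cluttered point clouds requires testing far more candidate locations than there are objects. The PiVoT tracker of Gan, Li, Godsill, Davies and Hopgood \cite{pivot} covers the surveillance area with candidate births and fits them jointly by coordinate ascent variational inference (CAVI) \cite{blei}. To keep this affordable, it deletes a birth once its \emph{association mass}, the expected number of measurements assigned to it, becomes small.

The main theorem of that work \cite[Theorem~IX.1]{pivot} supports the deletion. It gives a threshold, expressed through the Lambert W function, below which further iterations can only drive the mass to zero. This paper gives a simpler proof of that theorem.

\subsection{Related work}
PiVoT uses the Poisson measurement model of \cite{gilholm} and develops the variational trackers of \cite{gan2024,gan2025}. Pruning has a longer history in other models. The mixture algorithm of \cite{figueiredo} annihilates components with small soft counts, and \cite{wang} shows that variational approximations can empty redundant components in large samples. In sparse Bayesian learning, pruning tests come from the marginal likelihood \cite{faul} or from fixed points of the variational updates \cite{shutin,moderl}. None of these pruning results is used here.

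The closest work, and the only earlier proof known to us, is \cite[Appendix~H]{pivot}. It uses four lemmas, a corollary and a proposition. It first bounds the updated mass by a nonlinear function of the current mass. It then finds all points at which this function lies below the identity, using both real branches of the Lambert W function, and rescales the solution. The resulting bound on the ratio of successive masses may equal one, so a positive limit is excluded by a separate contradiction argument.

We keep three ideas from that proof. The first is its bound on a single association probability, which we rederive as Proposition~\ref{prop}. The second is its reciprocal change of variable. The third is that a fraction below one grows when the same amount is added to its numerator and denominator.

\subsection{Contributions}
Our contribution is to apply the threshold to each measurement before summing, and to keep the slack that it provides. The threshold implies an inequality that is linear in the largest association odds $a$, namely $a\le (x/B)(\gamma+a)$. Here $x$ is the current mass, $B$ is a fixed bound, and $\gamma<1$ is the same in all subsequent iterations. Substituting this into the numerator of each association probability gives a contraction directly, see \eqref{eq:chain}.

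This has three benefits: 1) no nonlinear comparison map is introduced, and no transcendental inequality has to be solved; 2) only the definition of the branch $W_{-1}$ is needed; and 3) the ratio bound, monotonicity and convergence all follow from one inequality, so the limit argument disappears.

\subsection{Paper layout}
Section~\ref{sec:formulation} recalls the model and its updates, Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{apx:proof}. It relies on no result from \cite{pivot}.

\section{Problem formulation}\label{sec:formulation}
This section fixes one time step of the positional model in \cite{pivot} and lists the updates to which the theorem refers.

\subsection{Model for measurements and objects}
There are $M\ge1$ measurements $y_1,\ldots,y_M\in\mathbb{R}^{d_Y}$ and $K$ potential objects. The label $\theta_j\in\{0,\ldots,K\}$ gives the source of $y_j$, with $0$ standing for clutter. Clutter has Poisson intensity $\Lambda_0\ell_0(y)$. When detectable, object $k$ emits measurements at Poisson rate $\Lambda_k$ with density $\mathcal{N}(y;HX_k,P_k^{-1})$.

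The state $X_k$, rate $\Lambda_k$ and shape $P_k$ have Gaussian, Gamma and Wishart priors
\[
\mathcal{N}(\mu_k',\Sigma_k'),\qquad \mathcal{G}(\eta_k',\rho_k'),\qquad \mathcal{W}(\Phi_k',\phi_k'),
\]
where $\eta_k',\rho_k'>0$, $\Phi_k'$ is positive definite and $\phi_k'>d_Y-1$. The prior probability that object $k$ exists and is detectable is denoted by $p_k$ (written $p_k^{e\prime}p_k^d$ in \cite{pivot}), and is positive for every birth.

\subsection{Coordinate ascent updates}
The variational distribution $q_1$ has factors of the same three types, with unprimed parameters, and a categorical factor for each $\theta_j$. For object $k$, write
\[
q_j:=q_1(\theta_j=k),\qquad x:=\sum\nolimits_{j=1}^M q_j ,
\]
so that $x$ is its association mass. A \emph{round} applies the following four updates in order, each using the latest parameter values.

\noindent\textbf{Shape update}: Set $\phi_k=\phi_k'+x$ and
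\begin{align}
\Phi_k^{-1}={\Phi_k'}^{-1}+\sum\nolimits_{j=1}^M q_j\big[&(y_j-H\mu_k)(y_j-H\mu_k)^\top\notag\\
&+H\Sigma_kH^\top\big].\label{eq:shape}
\end{align}
\textbf{Rate update}: Set
\begin{equation}\label{eq:rate}
\eta_k=\eta_k'+x,\qquad \rho_k=\rho_k'/(p_k\rho_k'+1).
\end{equation}
\textbf{State update}: With $\bar y_k=x^{-1}\sum_jq_jy_j$ and $\bar R_k=(x\phi_k\Phi_k)^{-1}$, define $\mu_k,\Sigma_k$ by
\begin{equation}\label{eq:state}
\mathcal{N}(X_k;\mu_k,\Sigma_k)\propto
\mathcal{N}(X_k;\mu_k',\Sigma_k')\,\mathcal{N}(\bar y_k;HX_k,\bar R_k).
\end{equation}
\textbf{Association update}: Set
\begin{equation}\label{eq:assoc}
q_j^{\mathrm{new}}=\frac{p_kS_j^k}{\Lambda_0\ell_0(y_j)+\sum_{l=1}^Kp_lS_j^l},
\end{equation}
where
\begin{align}
\log S_j^k={}&\psi(\eta_k)+\log\rho_k-\log d_k(y_j)\notag\\
&+\tfrac12\big[\psi_{d_Y}(\phi_k/2)+\log|\Phi_k|-d_Y\log\pi\big]\notag\\
&-\tfrac12\Tr(\phi_k\Phi_kH\Sigma_kH^\top),\label{eq:S}\\
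d_k(y):={}&\exp\big(\tfrac12(y-H\mu_k)^\top\phi_k\Phi_k(y-H\mu_k)\big)\ge1.\notag
\end{align}
Here $\psi$ is the digamma function, which is strictly increasing on $(0,\infty)$, and $\psi_{d_Y}(z)=\sum_{i=0}^{d_Y-1}\psi(z-i/2)$.

The state update requires $x>0$. For a birth, \eqref{eq:assoc} always returns positive probabilities, so this condition persists. We write $x^{\mathrm{new}}=\sum_jq_j^{\mathrm{new}}$ for the mass after a round.

\section{Theoretical analysis}\label{sec:theory}
The assumption, definition and threshold in this section are those of \cite{pivot}. Throughout, $r:=d_Y/2$.

\begin{assumption}\label{assump}
The clutter intensity $\Lambda_0\ell_0(y)$ is a constant $\lambda_c>0$ on the surveillance area. Each birth has a flat positional prior: $H\Sigma_k'H^\top=\sigma I_{d_Y}$, and its state update is evaluated in the limit $\sigma\to\infty$.
\end{assumption}

\begin{definition}[Admissible bound]\label{def}
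For a birth $k$ and $s>0$, let
\begin{align}
c(s):={}&\frac{p_k\rho_k}{\lambda_c}\exp\Big(\psi(\eta_k'+s)+\tfrac12\psi_{d_Y}\big(\tfrac{\phi_k'+s}{2}\big)\notag\\
&\qquad\qquad+\tfrac12\log|\Phi_k'|-\tfrac{d_Y}{2}\log\pi\Big),\label{eq:c}\\
t(s):={}&c(s)e^{-r/s},\qquad
\Delta_k(s):=\sum_{j=1}^M\frac{1+t(s)}{d_k(y_j)+t(s)}.\label{eq:Delta}
\end{align}
A number $B_k(s)$ is \emph{admissible} if $\Delta_k(s)\le B_k(s)$ holds after the updates \eqref{eq:shape}--\eqref{eq:state} whenever they start from a mass below $s$.
\end{definition}

Admissible bounds are positive, and $M$ is one of them. By \eqref{eq:rate}, $c(s)$ and $t(s)$ are the same in every round, whereas $\Delta_k(s)$ may change. Recall that $W_{-1}:[-1/e,0)\to(-\infty,-1]$ is the inverse of $z\mapsto ze^z$ on $(-\infty,-1]$ \cite{corless}.

\begin{theorem}[Gan et al.\ \cite{pivot}, with an explicit rate]\label{thm}
Under Assumption~\ref{assump}, fix a birth $k$, a number $s>0$ and an admissible bound $B=B_k(s)$. Put
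\begin{equation}\label{eq:L}
\kappa:=\frac{c(s)B}{r}e^{-r/B},\quad
L_k(s):=\begin{cases}s,&\kappa<e,\\ \min\{s,V_k(s)\},&\kappa\ge e,\end{cases}
\end{equation}
where, for $\kappa\ge e$,
\begin{equation}\label{eq:V}
V_k(s):=\Big[\frac1B-\frac1rW_{-1}\Big(-\frac1\kappa\Big)\Big]^{-1}.
\end{equation}
Suppose that at some iteration the mass of birth $k$ is $x_0\in(0,L_k(s))$. Then there is a constant $\gamma\in(0,1)$ such that every subsequent round satisfies
\begin{equation}\label{eq:ratio}
\frac{x^{\mathrm{new}}}{x}<\frac{\gamma+t(s)}{1+t(s)}\,\frac{\Delta_k(s)}{B}<\frac{\Delta_k(s)}{B}\le1,
\end{equation}
with $\Delta_k(s)$ evaluated in that round. The mass therefore decreases strictly to zero, and after $n$ rounds it is at most
\begin{equation}\label{eq:geometric}
x_0\Big(\frac{\gamma+t(s)}{1+t(s)}\Big)^n.
\end{equation}
\end{theorem}

\begin{remark}
Omitting $\gamma$ and \eqref{eq:geometric} gives exactly the statement in \cite{pivot}. The proof provides $\gamma=\kappa/e$ when $\kappa<e$, and $\gamma=c(s)e^{-r/x_0}(B/x_0-1)$ otherwise.
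\end{remark}

\begin{remark}
As in the theorem and proof in \cite{pivot}, the shape is updated before the state. The pseudocode in \cite[Algorithm~1]{pivot} lists these two updates in the opposite order, about which we make no claim.
\end{remark}

The proof follows in Appendix~\ref{apx:proof}.

\section{Conclusion}\label{sec:conclusion}
We have reproved the birth pruning theorem of PiVoT in full by showing that each round is a contraction with a fixed factor. The model enters the argument only through a bound on the association odds, and the threshold only through a bound on $ue^{-u}$. The same argument may therefore be useful for other variational mixture models whose association odds obey a bound of this form.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{apx:proof}
We work under the hypotheses of the theorem and abbreviate
\[
t:=t(s),\qquad d_j:=d_k(y_j),\qquad a(x):=c(s)e^{-r/x}.
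\]
The function $a$ is positive and increasing, and $a(s)=t$.

\subsubsection{Preliminary algebraic lemma}
We first express the threshold as an inequality for $a(x)$.

\begin{lemma}\label{lem}
There is $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:slack}
a(x)\,(B/x-1)\le\gamma\qquad\text{for all }0<x\le x_0.
\end{equation}
\end{lemma}
\begin{proof}
With $u=r/x-r/B$, the left-hand side equals $\kappa ue^{-u}$. The function $ue^{-u}$ is at most $1/e$ on $\mathbb{R}$ and strictly decreases on $[1,\infty)$. If $\kappa<e$, take $\gamma=\kappa/e$.

Otherwise, $w:=-W_{-1}(-1/\kappa)$ satisfies $w\ge1$ and $\kappa we^{-w}=1$ by definition. By \eqref{eq:V}, the inequalities $x\le x_0<V_k(s)$ read $u\ge u_0>w$, where $u_0=r/x_0-r/B$. Hence $\gamma=\kappa u_0e^{-u_0}$ lies in $(0,1)$ and bounds $\kappa ue^{-u}$.
\end{proof}

\subsubsection{Analysis of one round}
Next, we read a bound on the association odds off the updates.

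\begin{proposition}\label{prop}
A round that starts from a mass $x\in(0,s)$ gives $q_j^{\mathrm{new}}<a(x)/(d_j+a(x))$ for every $j$.
\end{proposition}
\begin{proof}
The update \eqref{eq:state} multiplies the prior by a Gaussian function of $HX_k$ alone, so it changes the precision of $HX_k$ from $\sigma^{-1}I_{d_Y}$ to $\sigma^{-1}I_{d_Y}+\bar R_k^{-1}$. In the flat limit, $H\Sigma_kH^\top=\bar R_k=(x\phi_k\Phi_k)^{-1}$, and the trace in \eqref{eq:S} equals $2r/x$. Since $\eta_k=\eta_k'+x$ and $\phi_k=\phi_k'+x$, comparing \eqref{eq:S} with \eqref{eq:c} gives
\[
\frac{p_kS_j^k}{\lambda_c}
=c(x)\sqrt{\frac{|\Phi_k|}{|\Phi_k'|}}\;\frac{e^{-r/x}}{d_j}<\frac{a(x)}{d_j}.
\]
Indeed, $c(x)<c(s)$ because $\psi$ is strictly increasing, and $|\Phi_k|\le|\Phi_k'|$ because \eqref{eq:shape} adds a positive semidefinite matrix to ${\Phi_k'}^{-1}$. Dropping the terms $l\ne k$ from the denominator of \eqref{eq:assoc} now gives the claim.
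\end{proof}

\subsubsection{Proof of Theorem~\ref{thm}}
It remains to combine the two bounds.

\begin{proof}
Consider any round that starts from a mass $x\in(0,x_0]$, and write $a=a(x)$. Since $x<s$, we have $a<t$. For every $j$,
\begin{equation}\label{eq:chain}
q_j^{\mathrm{new}}<\frac{a}{d_j+a}
\le\frac xB\,\frac{\gamma+a}{d_j+a}
\le\frac xB\,\frac{\gamma+t}{d_j+t}.
\end{equation}
The first inequality is Proposition~\ref{prop}. The second is \eqref{eq:slack}, rearranged as $a\le(x/B)(\gamma+a)$. The third holds because $(\gamma+t)(d_j+a)-(\gamma+a)(d_j+t)=(t-a)(d_j-\gamma)$, and $\gamma<1\le d_j$.

Summing \eqref{eq:chain} over $j$ and using \eqref{eq:Delta} and admissibility,
\[
x^{\mathrm{new}}<\frac{\gamma+t}{1+t}\,\frac{\Delta_k(s)}{B}\,x\le\frac{\gamma+t}{1+t}\,x.
\]
As $\gamma<1$, this proves \eqref{eq:ratio} and shows that $x^{\mathrm{new}}$ again lies in $(0,x_0]$. The same inequality therefore holds in every later round, which gives \eqref{eq:geometric} and the strict decrease to zero.
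\end{proof}

\end{document}
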